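# SliceBoost: Boosting by Filtering with Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting by filtering reads its examples once and needs little memory, but the known filters read more examples than necessary. The known boosting algorithms with optimal sample size, in turn, keep a constant fraction of the sample in memory. We show that no such trade-off is needed. Given a weak learner with advantage $\gamma$ whose hypotheses come from a class of VC dimension $d$, our algorithm **SliceBoost** reaches error $\epsilon$ with confidence $1-\delta$ after one pass over $O((d/\gamma^2+\ln(1/\delta))/\epsilon)$ examples and $O(\gamma^{-2}\ln(1/\epsilon))$ calls to the weak learner. Both bounds are optimal even for algorithms with unlimited memory. It holds only $O((d/\gamma^2+\ln(1/\delta)+\ln\ln(1/\epsilon))\log^*(1/\epsilon))$ examples at a time, and the factor $\log^*(1/\epsilon)$ disappears for classes of at most $2^d$ hypotheses. In particular, every VC class can be learned with optimal sample size in one pass and in space logarithmic in $1/\epsilon$. We also prove that any black-box booster that feeds fresh examples to each call loses a factor $\Omega(\gamma^{-2}\ln(1/\epsilon))$ in sample size, and that **SliceBoost** tolerates a small rate of noise.

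## 1 Introduction

Domingo and Watanabe [DW00] designed **MadaBoost** so that boosting could run on data too large to store. In the *filtering framework*, examples arrive one at a time, and a filter passes a few of them to the weak learner. They expected two gains from this framework: a lower cost on large data sets, and a direct bound on the generalization error, for which no tight bound was known at the time.

The tight bound has since been found. Hanneke [Han16], building on Simon [Sim15], determined the optimal sample size for VC classes. Larsen and Ritzert [LR22] showed that for boosting it is $\Theta((d/\gamma^2+\ln(1/\delta))/\epsilon)$. However, these algorithms and their successors work on a stored sample, so their memory is linear in $1/\epsilon$. The filters of Schapire [Sch90] and Freund [Fre95] have polylogarithmic memory, but their sample size exceeds the optimum by logarithmic factors. To our knowledge, it was not known whether a learner with small memory can be statistically optimal, either for boosting or for general VC classes.

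We show that it can. **SliceBoost** is a filter with a small buffer, and it is optimal in sample size and in number of calls at the same time. Its buffer size is essentially optimal for finite base classes, and within a factor $\log^*(1/\epsilon)$ of this for VC classes. Its average work per example does not depend on $\epsilon$.

The algorithm rests on a new weight function. As in **MadaBoost**, weights are bounded by 1. The new feature is that *heavy weights change slowly*. We cut the weight function into horizontal slices and keep a separate batch of examples for each slice. A high slice is expensive to sample, but its batch stays valid for a long time. A low slice needs frequent renewal, but it is cheap to sample. The total cost is within a constant factor of the cost of one round of an ordinary filter.

Several ingredients are known. Bounded weights and the potential in Lemma 3 come from [DW00]. Controlling the total weight by shifting all scores appears in smooth boosting [Ser03, BHK09]. Keeping a random choice while its weight changes little is the idea of [GVW10]. Examples are reused across boosting rounds in [AF19] and, for agnostic boosting, in [GS24]. That constant accuracy on the hard examples suffices for an optimal bound is the insight of [Sim15, Han16]. What we add is the weight function, its slicing, and their analysis.

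The result has some limitations. The algorithm must be given $\gamma$, its output is a vote of clipped votes, and its constants are large.

Section 2 states the main theorem. Section 3 gives the weighting scheme and its boosting property. Section 4 analyzes the filter and proves the lower bounds. Section 5 treats noise, and Section 6 lists open problems.

## 2 Background and Technical Goal

### 2.1 The Model

Let $X$ be the instance space and $Z=X\times\{-1,1\}$. The generator **EX** returns independent examples $z=(x,y)$ with law $P$. Until Section 5, $y=f_*(x)$ for an unknown target $f_*$. The error of $f$ is $P\{f(x)\ne y\}$. For a measure $\mu$ we write $\mu(\varphi)=\int\varphi\,d\mu$. We make the usual measurability assumptions.

The procedure **WeakLearn** receives a probability distribution on finitely many examples and returns a hypothesis from a fixed class $H\subseteq\{-1,1\}^X$. The *advantage* of the hypothesis is $1/2$ minus its error under that distribution. We assume that the advantage is at least $\gamma$ whenever the examples are labeled by $f_*$. **WeakLearn** may be randomized and may remember earlier calls. An ordinary weak PAC learner gives such a procedure without any use of **EX**: sample from the given distribution, check the answer, and repeat if necessary.

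Let $d\ge1$ and $0<\epsilon,\delta\le1/2$. We consider two cases.

- **(F)** $|H|\le2^d$.
- **(V)** $H$ has VC dimension at most $d$.

Throughout, all hidden constants are absolute, and
$$n\stackrel{\rm def}{=}d/\gamma^2+\ln(1/\delta).$$

### 2.2 Subsampling versus Filtering

With a stored sample, $\Theta(n/\epsilon)$ examples are necessary and sufficient in the worst case [LR22]. Simpler optimal algorithms use bagging [Lar23] or a majority of three; see [HL25] for the expected error of boosting and [RZ26] for VC classes. The closest to ours in its use of the base learner is Høgsgaard's algorithm [Høg25]. It fits only $O(d)$ examples at a time, but it sweeps over a stored sample a polylogarithmic number of times.

A conventional filter may discard about $1/\epsilon$ examples for each one that it accepts, and it pays this price in every round. The analysis in [DW00] allows $O(1/(\epsilon\gamma^2))$ rounds; see [BG02, BS07] for later filters. No black-box booster can use fewer than $\Omega(\gamma^{-2}\ln(1/\epsilon))$ rounds [Fre95]. Faster convergence therefore cannot close the gap, and Theorem 8 makes this precise.

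### 2.3 The Goal

Our goal is the following theorem.

**Theorem 1** *The algorithm* **SliceBoost** *makes one pass over $O(n/\epsilon)$ examples and calls* **WeakLearn** *$O(\gamma^{-2}\ln(1/\epsilon))$ times. With probability at least $1-\delta$, all of the following hold.*

1. *Its output has error at most $\epsilon$.*
2. *It never holds more than $O(n+\ln\ln(1/\epsilon))$ examples in case (F), or more than $O((n+\ln\ln(1/\epsilon))\log^*(1/\epsilon))$ examples in case (V).*
3. *It makes $O(\gamma^{-2}n/\epsilon)$ evaluations of weak hypotheses and arithmetic operations.*

We count elementary operations on numbers, including $\exp$ and random choices, at unit cost. Apart from the examples and their weights, the algorithm stores only the weak hypotheses of its output and $O(\ln(1/\epsilon))$ numbers.

**Corollary 2**

*(a) Every concept class of VC dimension $d$ can be learned in one pass over $O((d+\ln(1/\delta))/\epsilon)$ examples. The whole memory, including the hypothesis, consists of $O(d\ln(1/\epsilon)+\ln(1/\delta)\log^*(1/\epsilon))$ examples and numbers. The class is accessed only by finding concepts consistent with $O(d)$ examples and evaluating them.*

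*(b) Every class that is PAC learnable in polynomial time has a polynomial-time learner whose dependence on $\epsilon$ is $O(1/\epsilon)$ for sample size, $O(1/\epsilon)$ for time, and $O(\ln(1/\epsilon))$ for space.*

**Proof.** For (a), a concept consistent with $O(d)$ random examples has advantage $1/4$ with probability at least $1/2$. If a fixed rule finds this concept, it can be stored as those examples. Apply case (V).

For (b), run the given learner with error $1/4$ and confidence $1/2$. Its running time and output length are bounded by a polynomial that does not involve $\epsilon$. Apply case (F). □

## 3 SliceBoost: A Slowly Varying Weighting Scheme

We first describe a single round. For a real function $g$ on $X$, let $[g]=\max(-1,\min(g,1))$ and
$$\ell_g(x,y)=\frac{1-y[g](x)}{2}\in[0,1].$$
Put $\rho=1/400$ and $\alpha=2\gamma\rho$. Let $\mathcal G$ be the set of functions $\alpha(h_1+\dots+h_m)$ with $h_i\in H$ and $0\le m\le2/\alpha^2$.

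The procedure in Figure 1 takes a finitely supported measure $\hat\mu$ and boosts to constant accuracy on it, using the weights of **MadaBoost**.

```
Procedure Fit(μ̂)
  g ← 0;
  loop
    ω(x,y) ← min(1, exp(−y·g(x)));
    if μ̂(ω) ≤ ρ·μ̂(1) then return g;
    h ← WeakLearn(the distribution proportional to ω·μ̂);
    if h has advantage < γ then return g;   % only in Section 5
    g ← g + α·h
```
*Figure 1: One round of* **SliceBoost**.

**Lemma 3** **Fit** *makes $O(1/\gamma^2)$ calls and returns some $g\in\mathcal G$. We have $\ell_g\le\omega$. Hence, if* **Fit** *leaves by its first exit, then $\hat\mu(\ell_g)\le\rho\,\hat\mu(1)$.*

**Proof.** If $\hat\mu=0$, then **Fit** returns at once. Otherwise normalize so that $\hat\mu(1)=1$. Let $\psi(v)=e^{-v}$ for $v\ge0$ and $\psi(v)=1-v$ for $v\le0$. The derivative $-\min(1,e^{-v})$ is 1-Lipschitz. So adding $\alpha h$ changes $\hat\mu(\psi(yg))$ by at most
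$$-\alpha\,\hat\mu(\omega yh)+\alpha^2/2\le-2\alpha\gamma\rho+\alpha^2/2=-\alpha^2/2.$$
This potential starts at 1 and is nonnegative, so there are at most $2/\alpha^2$ additions. The bound $\ell_g\le\omega$ follows from $1-v\le e^{-v}$. □

**The outer loop.** Set
$$\epsilon_0=\epsilon/3,\qquad\lambda=\ln(1/\epsilon_0)>1,\qquad T=\lceil480\lambda\rceil .$$
In round $t=1,\dots,T$, the algorithm does the following.

1. It updates the buffer as described in Section 4. The buffer is a measure $\hat\mu_t$, of total mass $\widehat W_t$.
2. It computes $g_t=\mathbf{Fit}(\hat\mu_t)$. We write $\ell_t=\ell_{g_t}$.
3. It sets $\chi_t=1$ if $\widehat W_t>\epsilon_0$, and $\chi_t=0$ otherwise.

The output is $f=\operatorname{sign}\sum_{t\le T}[g_t]$, with ties broken arbitrarily. The *score* of an example after round $t$ is
$$u_t(z)=-1+\frac{24}{T}\sum_{s\le t}(\ell_s(z)-\chi_s).$$
Thus mistakes raise the score, and a heavy buffer lowers all scores. A score moves by at most $24/T$ per round.

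**The weights.** An example of score $u$ has weight $w(u)=e^{-G(u)}$, where
$$G(u)=\begin{cases}1/u,&u\ge\lambda^{-1/2},\\2\sqrt\lambda-\lambda u,&u\le\lambda^{-1/2}.\end{cases}$$
The function $G$ is positive, decreasing and continuously differentiable. So $w$ is increasing, with values in $(0,1)$. The property that we need is
$$|G'(u)|=\min(\lambda,\,G(u)^2).\tag{1}$$
In other words, the logarithmic slope of $w$ is at most $\ln^2(1/w)$.

**The slices.** Let $b_1=32$ and $b_{j+1}=2^{b_j/4}$, and put
$$R_j=\min(2000\,b_j^2,\;T).$$
Let $k$ be the first index with $R_k=T$. Since $b_{j+1}\ge4b_j$, we have $b_{j+2}\ge2^{b_j}$, and so $k=O(\log^*(1/\epsilon))$. Note also that $b_j<\sqrt\lambda$ for $j<k$.

Set $a_0=1$, $a_j=e^{-b_j}$ for $0<j<k$, and $a_k=0$. For $1\le j\le k$, the $j$th *slice* of a number $v\in[0,1]$ is
$$s_j(v)=\min(\max(v,a_j),a_{j-1})-a_j .$$
Each $s_j$ is 1-Lipschitz, takes values in $[0,a_{j-1}-a_j]$, and $\sum_js_j(v)=v$.

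Slice $j$ is *renewed* in rounds $1,\,1+L_j,\,1+2L_j,\dots$, where $L_j=\lceil T/R_j\rceil$. It is therefore renewed at most $R_j$ times, and slice $k$ is renewed in every round. If $t_j\le t$ is the latest round in which slice $j$ was renewed, then round $t$ uses the possibly outdated function
$$\sigma_{j,t}(z)=\pi_{j,t_j}(z)\,s_j\big(w(u_{t_j-1}(z))\big).$$
Here $\pi_{j,t_j}$ is a function with values in $[3/4,1]$, determined before the renewal begins. It serves only to save time, and the reader may take it to be 1 until Section 4.2.

Finally, define
$$\widetilde w_t=\sum_j\sigma_{j,t}\le1,\qquad d\mu_t=\widetilde w_t\,dP,\qquad W_t=\mu_t(1).$$
The buffer $\hat\mu_t$ will be a random approximation of $\mu_t$. The boosting property is as follows.

**Theorem 4** *Suppose that there are numbers $E_1,\dots,E_T\ge0$, with average at most $\rho\epsilon_0$, such that for all $t$*
$$\mu_t(\ell_t)\le4\rho\widehat W_t+2E_t\qquad\text{and}\qquad\widehat W_t\le2W_t+E_t.\tag{2}$$
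*Then the error of $f$ is at most $\epsilon$.*

Two features of this statement matter. The additive tolerance is a constant multiple of $\epsilon$, with no division by $T$. Moreover, it is required only on average, so the error bound will need no union bound over rounds.

For the proof, we first show that the outdated slices still add up to nearly the current weight.

**Lemma 5** *For every $t$, every $z$, and every $\xi$ in the closed interval between $u_{t-1}(z)$ and $u_t(z)$,*
$$\tfrac12\widetilde w_t(z)\le w(\xi)\le2\widetilde w_t(z).$$

**Proof.** Let $u=u_{t-1}(z)$ and $v=w(u)$. Slice $k$ is up to date. Fix $j<k$, and let $u'=u_{t_j-1}(z)$ and $v'=w(u')$. Since $t-t_j\le L_j-1\le T/R_j$, we have $|u-u'|\le24/R_j$.

Suppose that $s_j(v)\ne s_j(v')$. Then $\max(v,v')>a_j$ and $\min(v,v')<a_{j-1}$. The first inequality says that $G<b_j$ at one of $u,u'$. By (1), $1/G$ is 1-Lipschitz. So throughout the interval between $u$ and $u'$,
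$$1/G\ge1/b_j-24/R_j\ge1/(2b_j).$$
Using (1) again, we get $|\ln(v'/v)|\le4b_j^2\cdot24/R_j<1/20$. Hence
$$|s_j(v')-s_j(v)|\le0.06\,v\qquad\text{and}\qquad a_j/2<v<2a_{j-1}.$$

Since $a_{j+1}\le a_j/4$, the last condition holds for at most two indices $j$. Therefore the slices, before multiplication by the factors $\pi$, sum to a number between $7v/8$ and $9v/8$. This gives $21v/32\le\widetilde w_t(z)\le9v/8$.

Finally, (1) gives $|\ln(w(\xi)/v)|\le24\lambda/T\le1/20$, so $0.95v\le w(\xi)\le1.06v$. The lemma follows. □

**Proof of Theorem 4.** Let $\phi(u)=\int_{-\infty}^uw(v)\,dv$ and $\Phi_t=P(\phi(u_t))$. Initially,
$$\Phi_0=\phi(-1)=e^{-2\sqrt\lambda-\lambda}/\lambda\le\epsilon_0 .$$
By the mean value theorem and Lemma 5,
$$\phi(u_t)-\phi(u_{t-1})=\frac{24}{T}\,w(\xi)(\ell_t-\chi_t)\le\frac{24}{T}\,\widetilde w_t\,(2\ell_t-\chi_t/2).$$
Integrating and using (2), we obtain
$$\Phi_t-\Phi_{t-1}\le\frac{24}{T}\Big(2\mu_t(\ell_t)-\frac{\chi_tW_t}{2}\Big)\le\frac{24}{T}\Big(\big(8\rho-\tfrac{\chi_t}{4}\big)\widehat W_t+5E_t\Big).$$

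If $\chi_t=0$, the coefficient of $\widehat W_t$ is positive and $\widehat W_t\le\epsilon_0$. If $\chi_t=1$, the coefficient is negative and $\widehat W_t>\epsilon_0$. In both cases we may replace $\widehat W_t$ by $\epsilon_0$. Let $\bar\chi$ be the average of the $\chi_t$. Summing over $t$ gives
$$0\le\Phi_T\le\epsilon_0(1+312\rho-6\bar\chi)\le\epsilon_0(2-6\bar\chi).$$
Thus $\bar\chi\le1/3$ and $\Phi_T\le2\epsilon_0$.

If $f$ misclassifies $z$, then $\sum_t\ell_t(z)\ge T/2$, and so $u_T(z)\ge-1+24(1/2-1/3)=3$. Also $\phi(3)\ge2w(1)=2/e$. By Markov's inequality, the error is at most $e\epsilon_0\le\epsilon$. □

## 4 Using SliceBoost with Filtering

### 4.1 The Implementation

Let $\Lambda=Cn/\epsilon_0$ for a sufficiently large absolute constant $C$. Let $\kappa=1$ in case (F) and $\kappa=k$ in case (V). Define
$$r_j=\min(2^j,\kappa),\qquad M_j=\lceil r_j\Lambda a_{j-1}\rceil,\qquad\Lambda_j=M_j/a_{j-1}.$$
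Since $a_{j-1}\ge e^{-\sqrt\lambda}\ge\epsilon_0$, we have $\Lambda a_{j-1}\ge1$. Hence $r_j\Lambda\le\Lambda_j\le2r_j\Lambda$.

The buffer consists of batches $S_1,\dots,S_k$. Each example in $S_j$ has mass $1/\Lambda_j$, and $\hat\mu_t$ is the sum of all these point masses. At the start of round $t$, the algorithm first empties the batches of all slices due for renewal. It then refills each of them as in Figure 2.

```
Procedure Renew(j, t)
  repeat M_j times
    z ← EX;
    if j = k or z passes the quick test of Section 4.2 then
      add z to S_j with probability s_j(w(u_{t−1}(z))) / a_{j−1}
```
*Figure 2: The filter for slice $j$.*

The factor $\pi_{j,t}(z)$ of Section 3 is the probability that $z$ passes the quick test. (We set it to 1 when $j=k$ or the slice vanishes at $z$.) Thus $z$ is accepted with probability $\sigma_{j,t}(z)/a_{j-1}$.

**Lemma 6** *Over the whole run, slice $j$ reads $O(\Lambda/b_j^2)$ examples. Hence the algorithm reads $O(n/\epsilon)$ examples.*

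**Proof.** Slice $j$ reads at most $R_jM_j\le4000\,b_j^2\,2^j\Lambda a_{j-1}$ examples. For $j=1$ this is $O(\Lambda)$, and $b_1$ is a constant. For $j\ge2$, use $2^j\le b_j$ and
$$a_{j-1}=e^{-b_{j-1}}=b_j^{-4/\ln2}\le b_j^{-5}.\qquad\square$$

To compare $\hat\mu_t$ with $\mu_t$ we need two tools.

First, let $Y_1,Y_2,\dots$ be a finite adapted sequence with values in $[0,1]$, and let $m_i$ be the conditional mean of $Y_i$ given the past. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Successive conditioning therefore gives
$$\mathbb E\,e^{\sum_i(Y_i-2m_i)}\le1,\qquad\mathbb E\,e^{\sum_i(m_i/2-Y_i)}\le1.\tag{3}$$

Fix $t$ and a function $\varphi:Z\to[0,1]$. The positions in the stream that feed the batches of round $t$ are fixed in advance. For such a position belonging to slice $j$, let $Y_i=(\Lambda/\Lambda_j)\varphi(z_i)$ if the example is accepted, and $Y_i=0$ otherwise. Then $\sum Y_i=\Lambda\hat\mu_t(\varphi)$ and $\sum m_i=\Lambda\mu_t(\varphi)$. Hence
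$$\mathbb E\,e^{\Lambda(\hat\mu_t(\varphi)-2\mu_t(\varphi))}\le1,\qquad\mathbb E\,e^{\Lambda(\mu_t(\varphi)-2\hat\mu_t(\varphi))/2}\le1.\tag{4}$$
This holds even though later batches depend on earlier ones.

The second tool is the standard Rademacher bound for Lipschitz losses of voting classifiers [KP02; BBL05, Sections 3 and 4]. The coefficients of any $g\in\mathcal G$ sum to at most $B=2/\alpha=400/\gamma$. The bound gives an absolute constant $c_1$ with the following property. If $H$ has VC dimension at most $d$, and $\hat Q$ is the empirical distribution of $m$ independent examples from a distribution $Q$, then for every $\theta\ge0$,
$$\Pr\Big\{\sup_{g\in\mathcal G}\big(Q(\ell_g)-\hat Q(\ell_g)\big)>\sqrt{c_1(B^2d+\theta)/m}\Big\}\le e^{-\theta}.\tag{5}$$

Now define
$$\Gamma_t=\sup_{g\in\mathcal G}\big(\mu_t(\ell_g)-2\hat\mu_t(\ell_g)-\rho W_t\big),\qquad\Delta_t=\max\big(0,\;W_t-2\widehat W_t,\;\widehat W_t-2W_t,\;\Gamma_t\big).$$

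**Lemma 7** *There is an absolute constant $c>0$ such that $\mathbb E\,e^{c\Lambda\Delta_t}\le e^{O(d/\gamma^2)}$ for every $t$.*

**Proof.** Take $c\le1/2$. By (4) with $\varphi=1$ and Jensen's inequality,
$$\mathbb E\,e^{c\Lambda\Delta_t}\le3+\mathbb E\,e^{c\Lambda\Gamma_t}.$$

(Case F) By (4), the last expectation is at most $|\mathcal G|\le(|H|+1)^{2/\alpha^2}=e^{O(d/\gamma^2)}$.

(Case V) We treat the batches one at a time. Condition on the history before the current batch $S_j$ was drawn. Let $m=|S_j|$, let $\bar m=\Lambda_jP(\sigma_{j,t})$ be its mean, and let $Q$ be the distribution proportional to $\sigma_{j,t}\,dP$. Given $m$, the batch consists of $m$ independent examples from $Q$. Let $\hat Q$ be their empirical distribution, and put
$$A_j=\sup_{g\in\mathcal G}\big(\bar m\,(Q(\ell_g)-\rho)-2m\,\hat Q(\ell_g)\big).$$
Terms with a factor $\bar m=0$ or $m=0$ are read as zero. Then $\Gamma_t\le\sum_jA_j/\Lambda_j$.

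Since $\bar m\le(\bar m-2m)_++2m$ and $0\le\ell_g\le1$, we have
$$A_j\le(\bar m-2m)_++2m\Big(\sup_g\big(Q(\ell_g)-\hat Q(\ell_g)\big)-\rho\Big)_+ .$$
By (3), the first term exceeds $2\theta$ with probability at most $e^{-\theta}$. By (5), except with probability $e^{-\theta}$, the second term is at most
$$\Big(2\sqrt{c_1m(B^2d+\theta)}-2\rho m\Big)_+\le\frac{c_1(B^2d+\theta)}{2\rho}.$$
So there is an absolute constant $c_2\ge1$ such that $\Pr\{A_j>c_2(B^2d+\theta)\}\le2e^{-\theta}$ for all $\theta\ge0$. Take $c=1/(2c_2)$. Integrating the tail gives
$$\mathbb E\big[e^{cA_j}\mid\text{history}\big]\le K\stackrel{\rm def}{=}3e^{B^2d/2}.$$

Since $\Lambda/\Lambda_j\le1/r_j\le1$, Jensen's inequality bounds the conditional expectation of $e^{c\Lambda A_j/\Lambda_j}$ by $K^{1/r_j}$. We now condition on the batches successively, in the order in which they were drawn. As $\sum_j1/r_j\le\sum_j(2^{-j}+1/k)\le2$, we obtain
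$$\mathbb E\,e^{c\Lambda\Gamma_t}\le K^2=e^{O(d/\gamma^2)}.\qquad\square$$

**Proof of Theorem 1, except for item 3.** Lemma 6 bounds the number of examples. Lemma 3 bounds the number of calls by $O(T/\gamma^2)$.

*The error.* Let $\bar\Delta$ be the average of the $\Delta_t$. By convexity and Lemma 7, $\mathbb E\,e^{c\Lambda\bar\Delta}\le e^{O(d/\gamma^2)}$. If $C$ is large enough, Markov's inequality gives
$$\Pr\{\bar\Delta>\rho\epsilon_0/2\}\le\delta/4.\tag{6}$$
By Lemma 3 and the definition of $\Delta_t$,
$$\mu_t(\ell_t)\le2\hat\mu_t(\ell_t)+\rho W_t+\Delta_t\le4\rho\widehat W_t+2\Delta_t.\tag{7}$$
Outside the event in (6), Theorem 4 therefore applies with $E_t=\Delta_t$.

*The buffer.* Let $\zeta=2\ln(8T/\delta)/\Lambda$. By (4) and a union bound, with probability at least $1-\delta/4$ we have
$$W_t\le2\widehat W_t+\zeta\quad\text{and}\quad\widehat W_t\le2W_t+\zeta\qquad\text{for all }t.$$
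Assume this, and let $V_t=P(w(u_t))$. We claim that
$$V_t\le4\epsilon_0+2\zeta\qquad\text{for all }t.\tag{8}$$
Initially $V_0=w(-1)\le\epsilon_0$. If $\chi_t=1$, no score increases, so $V_t\le V_{t-1}$. If $\chi_t=0$, then $\widehat W_t\le\epsilon_0$, and Lemma 5 gives $V_t\le2W_t\le4\epsilon_0+2\zeta$. This proves (8).

Lemma 5 also gives $W_t\le2V_{t-1}$, so $\widehat W_t\le16\epsilon_0+9\zeta$. Every example in the buffer has mass at least $1/(2\kappa\Lambda)$. Hence their number is at most
$$2\kappa\Lambda(16\epsilon_0+9\zeta)=O(\kappa(n+\ln T)).\qquad\square$$

### 4.2 Rejecting Examples Quickly

Computing a score takes up to $T$ evaluations of the functions $g_s$. Most examples have such a low score that a few random terms reveal it.

Given $z$ in round $t$, let $\beta_s=24(\ell_s(z)-\chi_s)$ for $s<t$, and $\beta_s=0$ for $t\le s\le T$. These numbers lie in $[-24,24]$, and their average is $u_{t-1}(z)+1$. The *quick test* draws indices $s$ independently and uniformly from $\{1,\dots,T\}$ and adds up the numbers $\beta_s-3/4$. Let $U_i$ be the sum after $i$ steps. The test rejects $z$ as soon as $U_i\le-1600$. If this has not happened after $T$ steps, $z$ passes.

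We first check that $\pi_{j,t}\ge3/4$, as Section 3 requires. If a slice $j<k$ is nonzero at $z$, then $G(u_{t-1}(z))<b_j<\sqrt\lambda$, so $u_{t-1}(z)>0$. The steps then have mean at least $1/4$ and a range of length at most 48. By Hoeffding's lemma, $e^{-U_i/1152}$ is a supermartingale. The maximal inequality bounds the probability of rejection by $e^{-1600/1152}<1/4$.

**Proof of item 3 of Theorem 1.** We count evaluations of the functions $g_s$. Each costs $O(1/\gamma^2)$ operations, so it suffices to show that the filters make $O(\Lambda)$ of them.

Slice $k$ reads $O(\Lambda/b_k^2)$ examples and spends at most $T\le2000b_k^2$ evaluations on each. This is $O(\Lambda)$ in total.

An example read by another slice costs at most $2T$ evaluations. If its score is at most $-1/2$, the steps of the test have mean at most $-1/4$. By Hoeffding's inequality, it survives $i$ steps with probability $O(e^{-\Omega(i)})$. So its expected cost is $O(1)$.

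Suppose now that $V_{t-1}$ satisfies (8). Since $\zeta=O(\epsilon_0\ln T)$, the probability of a score above $-1/2$ is at most
$$\frac{V_{t-1}}{w(-1/2)}=O\big(e^{2\sqrt\lambda-\lambda/2}\ln T\big)=O(1/T).$$
Thus, whenever $V_{t-1}$ satisfies (8), the next example has conditional expected cost $O(1)$.

Apply the first inequality of (3) to the costs divided by $2T$, counting a cost as zero if $V_{t-1}$ violates (8). With probability at least $1-\delta/4$, the counted costs sum to $O(\Lambda+T\ln(4/\delta))=O(\Lambda)$. On the event used for the buffer bound, all costs are counted.

Finally, **Fit** evaluates each of the $O(T/\gamma^2)$ weak hypotheses once on the buffer. This is within the bound, because $T\kappa(n+\ln T)=O(n/\epsilon)$. The three failure probabilities in the proof of Theorem 1 sum to $3\delta/4$. □

### 4.3 Why Not Fresh Examples?

A conventional filter uses each example in a single call, whereas **SliceBoost** keeps some examples for a constant fraction of its rounds. We now show that reuse is necessary.

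A *black-box booster* learns about $f_*$ and $H$ only from **EX** and from the answers of **WeakLearn**, which it calls on examples that it has drawn. It may evaluate the answers anywhere, compute without limit, and output any function.

**Theorem 8** *There are constants $c_0,C_0>0$ with the following property. Let $0<\gamma,\epsilon\le c_0$, and let $M\ge1$ and $d\ge C_0\ln(M/(\gamma\epsilon))$ be integers. Suppose that a black-box booster draws at most $M$ examples and, in every instance of case (F), reaches error at most $\epsilon$ with probability at least $0.9$. Then there is such an instance in which, with probability at least $2/3$, both of the following hold.*

1. *The booster draws at most $40\epsilon M$ positive examples.*
2. *It makes at least $c_0\gamma^{-2}\ln(1/\epsilon)$ calls that each involve at least $c_0d/\gamma^2$ distinct positive examples.*

If $d$ is at least a sufficiently large multiple of $\ln(1/(\gamma\epsilon))$, the theorem applies to every $M\le d\gamma^{-4}\epsilon^{-2}$. In this range, for $\delta=0.1$, it shows that the sample size, the number of calls, and the buffer size of Theorem 1 are all optimal in case (F). The first two of these lower bounds are known [LR22, Fre95].

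Moreover, if each example is used in only one call, the two items together give
$$M=\Omega\Big(\frac{d\,\ln(1/\epsilon)}{\gamma^4\epsilon}\Big).$$
This is larger than the optimum by a factor $\gamma^{-2}\ln(1/\epsilon)$.

The construction combines random hypotheses, as in [LR22, KL24], with an unbalanced target, as in [KS05].

**Proof.** Let $X$ have $N=\lceil100M/\epsilon\rceil$ points, with the uniform distribution. Let $f_*$ be positive at each point independently with probability $p=4\epsilon$.

We represent a call by the vector $v\in\mathbb R^X$ whose entry at $x$ is the probability of $x$ times its label. Then $\|v\|_1=1$, and $h$ has advantage at least $\gamma$ exactly when $\langle v,h\rangle\ge2\gamma$. Any set of such vectors can be divided into at most $(3N/\gamma)^N$ cells of $\ell_1$-diameter at most $\gamma$. To serve a whole cell, it is enough to have $\langle v,h\rangle\ge3\gamma$ for one vector in it.

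Put $q=\lfloor d/8\rfloor$ and $l=\lfloor1/(576\gamma^2)\rfloor$. A call is *poor* if $v$ has at most $ql$ positive entries, and *rich* otherwise.

*Answering poor calls.* If the positive entries sum to at most $1/4$, the constant $-1$ is a valid answer. Otherwise divide them into $q$ groups of size at most $l$, and let $h$ be uniformly random.

A weighted sum of random signs has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, a group $I$ contributes at least
$$\|v_I\|_2/2\ge\|v_I\|_1/(2\sqrt l)$$
with probability at least $3/32$. The negative entries contribute a nonnegative amount with probability at least $1/2$. These events are independent. Hence $\langle v,h\rangle\ge1/(8\sqrt l)\ge3\gamma$ with probability at least $2^{-d/2-1}$.

For large $C_0$ we have $(3N/\gamma)^N\exp(-2^{d/2-3})<1$. So some list of $2^{d-2}$ functions, together with the constant $-1$, serves every poor call. We fix such a list, independently of $f_*$, and answer a poor call with its first valid member.

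*Answering rich calls.* Draw $2^{d-2}$ *noisy copies* of $f_*$, each agreeing with $f_*$ at each point independently with probability $1/2+2\gamma$. If the signs of $v$ agree with $f_*$, a copy has $\mathbb E\langle v,h\rangle=4\gamma$. So $\langle v,h\rangle\ge3\gamma$ with probability at least $\gamma$. By a union bound over cells, with probability at least $0.99$ every call is served by some copy.

We answer a rich call with the first valid copy, or with $f_*$ if there is none. This defines a valid weak learner with $|H|\le2^d$.

*Few rich calls do not suffice.* Let $J=\lfloor\ln(1/p)/(256\gamma^2)\rfloor$. Consider a *truncated* run, which stops and outputs the constant $-1$ in any of three situations:

- the booster is about to make its $(J+1)$th rich call;
- a rich call has no valid copy;
- the booster is about to output a function that is positive on more than a fraction $3p$ of $X$.

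Let $\hat f$ be the output of the truncated run. Draw all $M$ instances in advance. For $x\in X$, let $\eta_x^{\pm}$ be the probability that $x$ is not among them and $\hat f(x)=1$, conditional on $f_*(x)=\pm1$.

Condition on a sequence of instances not containing $x$, on the booster's coins, and on all values of $f_*$ and its copies away from $x$. The choice of the answer to a given call does not depend on any value at $x$. So the truncated run sees at most $J$ independent noisy copies of the bit $f_*(x)$, and nothing else about it. We may therefore regard $\hat f(x)$ as a function of $J$ such bits. Their laws $Q_+$ and $Q_-$ under the two values of $f_*(x)$ satisfy
$$\sum_o\frac{Q_+(o)^2}{Q_-(o)}\le(1+128\gamma^2)^J\le p^{-1/2}.$$
The Cauchy–Schwarz inequality, followed by Jensen's inequality to remove the conditioning, gives $\eta_x^+\le(p^{-1/2}\eta_x^-)^{1/2}$.

By the truncation, the average of $\eta_x^-$ over $x$ is at most $3p/(1-p)\le6p$. So the expected fraction of points with $\hat f=f_*=1$ is at most
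$$pM/N+\sqrt6\,p^{5/4}\le p/50,$$
provided that $c_0$ is small. This fraction is therefore below $p/4$ with probability at least $0.92$.

By Chebyshev's inequality, the fraction of positive points lies in $[p/2,2p]$ with probability at least $0.99$. By Markov's inequality, item 1 holds with probability at least $0.9$. Hence, with probability at least $0.7$, these three events hold, every call has a valid copy, and the booster succeeds.

In that case the booster's output is positive on at most a fraction $2p+\epsilon\le3p$ of $X$, and is correctly positive on at least a fraction $p/2-\epsilon=p/4$. So its output differs from $\hat f$. The only remaining cause of truncation is that it made more than $J$ rich calls, which gives item 2. Averaging fixes one instance. □

## 5 Noise Tolerance

Bounded weights limit the influence of corrupted examples [DW00, Ser03]. We show that reusing examples does not destroy this property.

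Let $P$ now be any distribution on $Z$, and let $Z_{\rm bad}$ be an unknown set with $P(Z_{\rm bad})\le\eta$. For instance, $Z_{\rm bad}$ may be the set of mislabeled examples. Let $0<\tau\le1$. We require advantage $\gamma$ from **WeakLearn** only when its input gives $Z_{\rm bad}$ probability at most $\tau$.

**Theorem 9** *If $\eta\le\tau\epsilon/9600$, then Theorem 1 holds in this setting with $n=d/\gamma^2+\ln(1/\delta)/\tau$.*

**Proof.** The bounds on resources do not use the advantage of **WeakLearn**, because **Fit** stops when the advantage is too small. So only the error needs attention.

Put $\nu_t=\hat\mu_t(Z_{\rm bad})/\tau$. If **Fit** leaves by its second exit, then
$$\tau\hat\mu_t(\omega)<\hat\mu_t(\omega\mathbf 1_{Z_{\rm bad}})\le\hat\mu_t(Z_{\rm bad}).$$
By Lemma 3, we therefore have $\hat\mu_t(\ell_t)\le\rho\widehat W_t+\nu_t$ at either exit. The calculation in (7) now gives (2) with $E_t=\Delta_t+\nu_t$.

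Since $\widetilde w_t\le1$, we have $\mu_t(Z_{\rm bad})\le\eta$. By (4), convexity and Markov's inequality, with probability at least $1-\delta/4$,
$$\frac1T\sum_t\nu_t\le\frac{2\eta}{\tau}+\frac{\ln(4/\delta)}{\tau\Lambda}\le\frac{\rho\epsilon_0}{2}.$$
Together with (6), this verifies the hypothesis of Theorem 4. The total failure probability is at most $\delta$. □

For example, let **WeakLearn** minimize the weighted error over a class $H$ of VC dimension $d$, and suppose that some $h^*\in H$ has error at most $\eta$. Take $Z_{\rm bad}$ to be the set of mistakes of $h^*$, and take $\tau=\gamma=1/4$. Given the bound $\eta$, **SliceBoost** reaches error $O(\eta)+\epsilon$ in one pass over $O((d+\ln(1/\delta))/\epsilon)$ examples.

## 6 Concluding Remarks

We have shown that boosting in one pass with little memory costs only a constant factor in sample size and in calls to the weak learner. The filter must keep some examples across rounds, but it needs to keep hardly more than a single useful call requires.

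Three questions remain open.

1. Is the factor $\log^*(1/\epsilon)$ necessary in case (V)? It arises because each batch depends on the earlier ones. Cardinality controls uniform convergence under such adaptive sampling, whereas VC dimension in general does not [BY20]. We therefore made every batch accurate on its own.
2. Can the algorithm be made adaptive in the sense of [DW00], so that it needs no bound on $\gamma$ and profits from unusually good weak hypotheses?
3. Can the same bounds be reached with a single weighted vote of weak hypotheses, without clipping?
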